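\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bp}{\bm p}
\newcommand{\bu}{\bm u}
\newcommand{\bw}{\bm w}

\title{Two balls: a short proof that GeoDA converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision-based attacks look for a small adversarial perturbation using
predicted labels alone. GeoDA, due to Rahmati, Moosavi-Dezfooli, Frossard and
Dai, repeatedly searches from the input along the normal at its latest
boundary point. Their main theorem says that the perturbation norm converges
linearly to the minimum $\ell_2$ distance $r$ when the curvature $\kappa$ of
the decision boundary satisfies $\kappa r<1$. We give a short proof. The two
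balls tangent to the boundary at the current point supply one inequality each,
and together these contract the error at every step. A completed square then
shows that the ratio of successive errors tends to a limit
$\lambda\le(\kappa r)^2$. The original argument is carried out for a circle.
Ours treats every boundary of bounded curvature, in every dimension, with no
division into cases. It also corrects the value of $\lambda$, and examples
show that two conventions implicit in the original statement cannot be dropped.
\end{abstract}

\section{Introduction}

A small, well-chosen change to an image can alter the label that a deep
network assigns to it~\cite{szegedy}. A white-box attacker finds such a change
by following gradients. A decision-based attacker sees only labels, and has to
work with the geometry of the decision boundary. GeoDA~\cite{geoda} estimates
the normal at a boundary point, moves from the original image in that
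direction until the label changes, and repeats.

The main guarantee for this method is \cite[Theorem~1]{geoda}. If the boundary
has curvature bounded by $\kappa$ and lies at distance $r<1/\kappa$ from the
image, then the perturbation norms $r_t$ converge to $r$, and
$(r_{t+1}-r)/(r_t-r)$ tends to some $\lambda<1$. The proof given there models
the boundary by a circle and separates a convex and a concave case. It uses
explicit ray--circle intersections, their derivative in an angle, the laws of
sines and cosines, and l'H\^opital's rule.

We use one intermediate quantity instead: the signed distance $a_t$ from the
image to the current tangent hyperplane. The ball on the adversarial side shows
that the next step gains a fixed fraction of $r_t-a_t$. The ball on the clean
side shows that $r_t-a_t$ is at least a fixed fraction of the error $r_t-r$.
This note contributes the following.

\begin{itemize}
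\item We prove linear convergence by expanding two squared distances. The
argument needs no trigonometry or calculus, gives a bound at every iteration,
and shows that each line search succeeds.

\item We prove that the limit $\lambda$ exists and equals $(r\kappa_i)^2$ for a
principal curvature $\kappa_i$ at the closest boundary point. The principal
curvatures may differ in size and in sign.

\item We show that the theorem needs a start within distance $1/\kappa$, which
the original proof uses without stating it in the theorem. The existence of
$\lambda$ also needs the smoothness assumed in the definition of curvature.
\end{itemize}

\section{Related work}

Decision-based attacks include the Boundary Attack~\cite{brendel},
HopSkipJump~\cite{hsja} and qFool~\cite{qfool}, the last of which already
searches along an estimated normal. The algorithm and the theorem studied here
belong to Rahmati et al.~\cite{geoda}, and we know of no later proof of that
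theorem. Reza et al.~\cite{cgba} analyze the search for a parabolic boundary in
a plane, and point out that it can miss a strongly curved boundary. Measuring
the curvature of a classifier by inscribed balls is due to Fawzi et
al.~\cite{fawzi}, who use it to bound the distance to the boundary in random
directions. The inequalities that describe these balls are standard for sets of
positive reach~\cite{federer}.

The closest result outside this literature is by Kim, Kim and
Klabjan~\cite{kim}. Their scale invariant power iteration, a relative of the
generalized power method~\cite{journee}, is the same geometric iteration on a
level set of a scale invariant function. Their Theorem~9 uses a Taylor expansion
to prove linear convergence from a sufficiently small neighborhood of a
solution, with an upper bound on the rate. The linearization in our Appendix~B
is of the same kind, but we use it only to identify $\lambda$, once convergence
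is known.

Two other ideas are borrowed. Pairing a lower bound on the progress with an
upper bound on the error is the scheme of Polyak~\cite{polyak}. Balashov,
Polyak and Tremba~\cite{balashov} apply it to gradient projection on surfaces
trapped between two supporting balls. Proving that a ratio converges because it
eventually crosses a level in only one direction is familiar from
Poincar\'e--Perron theorems on difference equations; see~\cite{pituk} for
results of that type. What we add is the pair of inequalities in
Lemma~\ref{lem} and the use of inequality~\eqref{square} to obtain the limit.
The proofs rely on none of the results cited above.

\section{Problem statement}

Let $\hat k$ be the label returned by a classifier on $\mathbb R^d$, $d\ge2$,
and place the image under attack at the origin. All norms are Euclidean. Let
$\A$ be the closure of $\{\by:\hat k(\by)\ne\hat k(\bm 0)\}$, and let
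$\B=\partial\A$ be the decision boundary. Thus boundary points count as
adversarial, as in~\cite{fawzi}. We assume that $\A$ is nonempty and
$\bm 0\notin\A$. The attacker wants to find
\[
 r=\min_{\by\in\A}\|\by\|>0 .
\]

\paragraph{Curvature.}
We use the definition that \cite{geoda} takes from~\cite{fawzi}. The boundary
has curvature at most $\kappa=1/R$ if an open ball of radius $R$ touches it on
each side at each of its points. That is, every $\bp\in\B$ has a unit normal
$\bw=\bw(\bp)$ with
\begin{equation}\label{balls}
 B(\bp+R\bw,R)\subset\A,\qquad B(\bp-R\bw,R)\cap\A=\emptyset .
\end{equation}
We call these the \emph{adversarial ball} and the \emph{clean ball} at $\bp$.
For a hyperplane, any finite $R$ may be used. Since $\A$ is closed, it contains
the closure of the adversarial ball, so
\begin{equation}\label{test}
 \kappa\|\by-\bp\|^2\le 2\,\bw^T(\by-\bp)\quad\Longrightarrow\quad\by\in\A .
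\end{equation}
In~\cite{fawzi} this definition is made for smooth boundaries. We need only
that $\B$ is $C^2$ near its closest point, and only for the limit $\lambda$.

\paragraph{The iteration.}
Theorem~1 of~\cite{geoda} concerns the limit of infinitely many queries, in
which normals and line searches are exact. Starting from $\bx_0\in\B$, with
$r_0=\|\bx_0\|$, the $\ell_2$ version of GeoDA then computes
\begin{equation}\label{iter}
 r_{t+1}=\min\{s>0: s\,\bw(\bx_t)\in\A\},\qquad
 \bx_{t+1}=r_{t+1}\,\bw(\bx_t).
\end{equation}
The step is defined whenever the ray meets $\A$. In that case
$\bx_{t+1}\in\B$ and $r_{t+1}\ge r$.

\section{The one-step estimate}

The number $a_t=\bw(\bx_t)^T\bx_t\le r_t$ is the signed distance from the origin
to the tangent hyperplane at $\bx_t$. For a flat boundary we would have
$r_{t+1}=a_t=r$. Each ball controls the failure of one of these two equalities.

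\begin{lemma}\label{lem}
Assume \eqref{balls}. If $r_t<R$, then the step \eqref{iter} is defined, and
\begin{align}
 r_t-r_{t+1}&\ge(1-\kappa r_t)(r_t-a_t),\label{gain}\\
 r_t-a_t&\ge(1-\kappa r_t)(r_t-r).\label{gap}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

\section{Convergence of GeoDA}

\paragraph{Convergence guarantees.}
Substituting \eqref{gap} into \eqref{gain} shows that each step removes at
least the fraction $(1-\kappa r_t)^2$ of the error. This gives the first part
of the theorem.

\begin{theorem}\label{thm}
Let the decision boundary have curvature at most $\kappa=1/R$, with
$\kappa r<1$, and let $\bx_0$ be any boundary point with $r_0<R$.
\begin{enumerate}
\item[(a)] Every step of \eqref{iter} is defined, and $r_t$ converges linearly
to $r$:
\begin{equation}\label{contract}
 0\le r_{t+1}-r\le q\,(r_t-r)\quad\text{for all }t\ge0,
 \qquad q=1-(1-\kappa r_0)^2<1 .
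\end{equation}
The points $\bx_t$ converge to the closest boundary point $\bx^*$, which is
unique.
\item[(b)] Let $\B$ be $C^2$ near $\bx^*$, with principal curvatures
$\kappa_1,\dots,\kappa_{d-1}$ at $\bx^*$. Then either $r_t=r$ from some
iteration on, or, for some $i$,
\[
 \lim_{t\to\infty}\frac{r_{t+1}-r}{r_t-r}
 =\lambda=(r\kappa_i)^2\le(\kappa r)^2<1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~B.
\end{proof}

\paragraph{Relation to the original statement.}
The condition $r_0<R$ is not printed in \cite[Theorem~1]{geoda}, but the proof
there uses $r_t<R$ throughout, and Section~\ref{sec:ex} shows that the statement
is false for arbitrary starts. The condition loses no convergent run. Indeed,
if $r_t\to r$, then some iterate has $r_t<R$, and Theorem~\ref{thm} applies from
that iterate on. So for $\kappa r<1$, \emph{the norms $r_t$ converge to $r$ if
and only if one of them is less than $R$}. The first alternative in (b) only
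sets aside the runs in which the ratio is $0/0$, as happens for a hyperplane.

\paragraph{The rate.}
For a sphere of radius $R$, part (b) gives $\lambda=r^2/R^2$, whichever side of
the sphere the image is on. Appendix~B of~\cite{geoda} reports
$r^2(R-r)/(R^2(R+r))$. The extra factor arises there from combining an
intersection formula for a center at distance $R-r$ from the image with a law
of cosines for a center at distance $R+r$.

\section{Examples}\label{sec:ex}

\subsection{Effect of the starting point}

Take any $0<r<R$ and let $\A=\{y_1\ge r\}\cup\{y_1\le r-2R\}$. Condition
\eqref{balls} holds, but $(r-2R,0,\dots,0)$ is a fixed point of \eqref{iter} at
distance $2R-r>r$. Some condition on the start is therefore needed, however
small $\kappa r$ is.

Even $r_0\le R$ is not enough. Let $\A$ be the closed unit disk centered at
$(8/5,0)$, so that $R=1$ and $r=3/5$. At $(4/5,\pm3/5)$ the normal is
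$(4/5,\mp3/5)$, and the ray in that direction lies in $\A$ exactly for
$1\le s\le39/25$. The iteration swaps these two points forever, with $r_t=R$.

\subsection{Effect of smoothness}

The two balls alone do not make the ratio of errors converge. In the plane, let
\[
 \A=\{(z,y):y\ge1+h(z)\},\qquad
 h(z)=\begin{cases}z^2/4,&z\ge0,\\ z^2/8,&z<0.\end{cases}
\]
Here $r=1$ and $h'$ is $\frac12$-Lipschitz. For $\bp=(\zeta,1+h(\zeta))$ and
$\by=(z,y)$, this gives
\[
 \Bigl|\,y-1-h(z)-\sqrt{1+h'(\zeta)^2}\;\bw(\bp)^T(\by-\bp)\Bigr|
 \le\tfrac14\|\by-\bp\|^2 ,
\]
so \eqref{balls} holds with $R=2$. Start with $z_0\ne0$ and $r_0<2$. Part (a)
gives $z_t\to0$. Since $z_{t+1}=-r_{t+1}h'(z_t)/\sqrt{1+h'(z_t)^2}$, the $z_t$
are nonzero and alternate in sign. Moreover $z_{t+1}\sim-\mu z_t$ and
$r_t-r\sim\frac12(1+\mu)z_t^2$, where $\mu=\frac12$ if $z_t>0$ and
$\mu=\frac14$ if $z_t<0$. The ratio of successive errors thus tends to $5/24$
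along one parity of $t$ and to $3/40$ along the other.

\section{Conclusion}

With exact normals, the linear convergence of GeoDA follows directly from the
two balls that define the curvature. The adversarial ball guarantees progress,
and the clean ball compares that progress with the remaining error. Second
derivatives are needed only for the limiting rate. The finite-query bounds
of~\cite{geoda} are separate statements and are not treated here.

\section{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem}}

Write $\bp=\bx_t$, $\bw=\bw(\bp)$, $\rho=r_t$ and $a=a_t$. Then $a\le\rho$ and
$r\le\rho<R$.

\paragraph{The adversarial ball.}
Put $b=a+\kappa\rho(\rho-a)\in[a,\rho]$. For every $s\in[b,\rho]$,
\[
 \kappa\|s\bw-\bp\|^2=\kappa\bigl[(s-a)^2+\rho^2-a^2\bigr]
 \le2\kappa\rho(\rho-a)=2(b-a)\le2(s-a),
\]
so $s\bw\in\A$ by \eqref{test}. Since $\bm0\notin\A$ and $\rho>0$, it follows
that $b>0$. Hence the step is defined and $r_{t+1}\le b$, which is
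\eqref{gain}.

\paragraph{The clean ball.}
Its center $\bp-R\bw$ is at distance at least $R$ from $\A$, while the origin is
at distance $r$ from $\A$. Thus $\|\bp-R\bw\|\ge R-r>0$. Squaring gives
\[
 2R(a-r)\le\rho^2-r^2\le2\rho(\rho-r).
\]
So $a-r\le\kappa\rho(\rho-r)$, which is \eqref{gap}. \qed

\subsection*{B. Proof of Theorem~\ref{thm}}

\paragraph{Part (a).}
If $r_t<R$, Lemma~\ref{lem} shows that the next step is defined and that
\[
 r_t-r_{t+1}\ge(1-\kappa r_t)^2(r_t-r)\ge0 .
\]
By induction $r_t\le r_0<R$ for all $t$, and \eqref{contract} follows.

Let $\bx^*=r\bu$ be any closest boundary point. Its adversarial ball misses
$B(\bm0,r)$, so $\|r\bu+R\,\bw(\bx^*)\|\ge r+R$, which forces
$\bw(\bx^*)=\bu$. Its clean ball then gives $\|\bx_t+(R-r)\bu\|\ge R$ for all
$t$. Any limit point $\by$ of the bounded sequence $(\bx_t)$ satisfies the same
inequality and has norm $r$. Equality therefore holds in the triangle
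inequality, and $\by=r\bu$. Hence $\bx_t\to\bx^*$, and in particular $\bx^*$ is
unique.

\paragraph{Part (b).}
Let $e_t=r_t-r$. If some $e_t$ is zero, then so are all later ones, by
\eqref{contract}. Otherwise put $\lambda_t=e_{t+1}/e_t\in(0,1)$.

Near $\bx^*$ the boundary is a graph $\bz+(r+h(\bz))\bu$ over
$\bz\in\bu^\perp$, where $h$ is $C^2$, $h(\bm0)=0$ and $\nabla h(\bm0)=\bm0$.
Its normal is $(\bu-\nabla h)/\sqrt{1+\|\nabla h\|^2}$. Choose orthonormal
coordinates on $\bu^\perp$ with
$\nabla^2h(\bm0)=\operatorname{diag}(\kappa_i)$, and put $\mu_i=r\kappa_i$. The
graph lies between the two balls at $\bx^*$, so $|\mu_i|\le\kappa r<1$.

Let $\bz_t\to\bm0$ be the component of $\bx_t$ in $\bu^\perp$. For large $t$,
\[
 \bz_{t+1}=-\frac{r_{t+1}\nabla h(\bz_t)}{\sqrt{1+\|\nabla h(\bz_t)\|^2}},
 \qquad r_t^2=\|\bz_t\|^2+\bigl(r+h(\bz_t)\bigr)^2 .
\]
Since $r_t\to r$, Taylor's formula gives
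\[
 z_{t+1,i}=-\mu_i z_{t,i}+o(\|\bz_t\|),\qquad
 e_t=\sum_i\frac{1+\mu_i}{2r}\,z_{t,i}^2+o(\|\bz_t\|^2).
\]
Each $1+\mu_i$ is positive, so $\|\bz_t\|^2=O(e_t)$. With the weights
$m_{t,i}=(1+\mu_i)z_{t,i}^2/(2r)\ge0$, we obtain
\begin{equation}\label{moments}
 e_t=\sum_i m_{t,i}+o(e_t),\quad
 e_{t+1}=\sum_i \mu_i^2\,m_{t,i}+o(e_t),\quad
 e_{t+2}=\sum_i \mu_i^4\,m_{t,i}+o(e_t).
\end{equation}
(For the circular boundaries of~\cite{geoda}, every $\mu_i^2$ equals $r^2/R^2$,
and the proof ends here.)

Fix $c\ge0$ and let $\delta(c)=\min_i(\mu_i^2-c)^2$. By \eqref{moments},
\[
 e_{t+2}-2c\,e_{t+1}+c^2e_t=\sum_i(\mu_i^2-c)^2\,m_{t,i}+o(e_t)
 \ge\bigl(\delta(c)-o(1)\bigr)e_t .
\]
Dividing by $e_t$ gives
\begin{equation}\label{square}
 \lambda_t(\lambda_{t+1}-c)-c\,(\lambda_t-c)\ge\delta(c)-o(1).
\end{equation}
Suppose that $\liminf\lambda_t<\limsup\lambda_t$. Choose $c$ strictly between
them and different from every $\mu_i^2$, so that $\delta(c)>0$. For all large
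$t$, \eqref{square} shows that $\lambda_t>c$ implies $\lambda_{t+1}>c$. As
$\lambda_t>c$ infinitely often, it holds for all large $t$, contradicting
$\liminf\lambda_t<c$. Hence $\lambda_t$ has a limit $\lambda$.

Finally take $c=\lambda$ in \eqref{square}. The left side tends to zero, so
$\delta(\lambda)=0$. Thus $\lambda=\mu_i^2=(r\kappa_i)^2\le(\kappa r)^2$ for
some $i$. \qed

\end{document}
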